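\documentclass[final,5p,times,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Adaptive Finite-Time Control with a Single Gain for a Class of Stochastic Nonlinear Systems with Unknown Drift, Unknown Diffusion and Known Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies global state-feedback stabilization of stochastic strict-feedback systems whose drift, diffusion and control coefficients are all unknown. The control coefficients have known signs, and the drift and diffusion terms vanish at the origin. The coefficients are locally Lipschitz and obey local triangular bounds, uniformly in time, but these bounds are unknown and may grow at any rate. A continuous time-invariant controller with one scalar adaptive gain is constructed from nested barriers and an implicit Lyapunov function. For every such plant, the closed loop is stable in probability. From every initial state it has a unique global solution, and almost surely the state reaches zero in finite time and the gain stops at a finite value. The settling time has all exponential moments and the final gain has a sub-Gaussian tail, uniformly in the initial state. A variant whose adaptive law is discontinuous at the origin meets any prescribed deadline almost surely, still with a finite gain. Counterexamples show that vanishing noise, a controller state, a singularity of barrier type and a loss of Lipschitz continuity are each needed by finite-dimensional time-invariant controllers.
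\end{abstract}

\end{frontmatter}

\section{Introduction}

Backstepping is the standard design method for lower-triangular systems, and its stochastic version is well developed. Risk-sensitive designs were given in \cite{PB}, noise of unknown covariance was treated in \cite{DKW}, and high-order systems with unknown parameters were treated in \cite{ZL}. Later work sharpened the convergence. Finite-time stabilization was obtained in \cite{KYMY}. In \cite{ZX}, the expected settling time is kept below a chosen number. In \cite{LK}, mean-square stabilization is achieved at a prescribed time by a gain that diverges at that time. These controllers are computed from the nonlinearities of the plant, or from given bounds on their growth.

Adaptive neural control aims to do without such information. Chen, Gui, Guan, Wang and Zhou \cite{Chen} consider stochastic strict-feedback systems with unknown parameters, unknown drift functions and unknown disturbances. They take as known the control coefficients, the diffusion, and bounding functions for two of the three uncertain drift terms. Their Theorem~1 asserts asymptotic stability in probability, a unique global solution from every initial condition, almost sure convergence of the state, and finite limits of the parameter estimates. However, the network approximation is valid only on a compact set, and their analysis ends with an inequality $\cL V\le-\lambda V+K$ with $K>0$, which does not imply convergence. In fact, once the network and the design parameters are fixed, the assertion fails for some plant in their class (Remark~\ref{rem:false} below). A different controller is needed to obtain these conclusions.

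For deterministic systems, unknown nonlinearities can be handled by barriers instead of approximation. This is the idea of funnel control \cite{IRS} and of approximation-free prescribed performance control \cite{BR}. In \cite{COLF}, barrier gains are combined with homogeneous feedback for perturbed chains of integrators. The closest result known to us is that of Zheng, Shi, Nahavandi and Zong \cite{ZSNZ}. They regulate unknown deterministic strict-feedback systems to zero in finite or prescribed time, using $n$ supervisors that switch gains and barriers. They allow unknown control directions, which we do not, but their plants have no noise. For stochastic systems, funnel control of the mean of a Langevin equation was studied in \cite{BN}.

Motivated by these results, we look for one controller that gives all the conclusions stated in \cite{Chen} for an unknown stochastic plant. Three ingredients are borrowed: nested barriers from \cite{IRS,BR}, scaling by a dynamic gain as in \cite{PJ}, and the implicit Lyapunov function of \cite{Kor,PEP}. We join the barriers to the implicit feedback through one gain, with scaling exponents that make each loop faster than the one before it. The key estimate is that, once the gain exceeds a large value $\kappa$, the state reaches the origin in time $O(\kappa^{-2})$ except with probability $O(e^{-c\kappa^2})$. This holds however close to the barriers the state may be.

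The main contributions are as follows.
(i)~Under Assumptions~\ref{as1} and~\ref{as2} (known control directions, local Lipschitz continuity, and unknown local triangular bounds on drift and diffusion that vanish at the origin), one continuous time-invariant controller gives stability in probability, global existence and uniqueness, almost sure regulation and a finite limit of the gain. It uses no network, no switching and no bounding function. To our knowledge, this has not been achieved before for unknown stochastic strict-feedback systems of arbitrary order.
(ii)~Under the same assumptions, convergence takes finite time. The settling time has all exponential moments and the final gain is sub-Gaussian. The bounds depend neither on the initial state nor on the growth of the plant. With an adaptive law that is discontinuous at the origin, a prescribed deadline is met with probability one, rather than in expectation as in \cite{ZX}, and with a finite gain, unlike \cite{LK}.
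(iii)~If the noise does not vanish at the origin, no bounded input achieves regulation. Among finite-dimensional time-invariant controllers, our conclusions cannot be obtained by one that is static, one that is locally bounded on the whole space, or one that is locally Lipschitz.

\section{Problem formulation and preliminaries}

\subsection{Plant dynamics}

Let $\omega$ be an $r$-dimensional standard Wiener process with respect to a filtration $(\cF_t)$ satisfying the usual conditions. Consider the It\^o system
\begin{equation}\label{plant}
\dd x_i=\big(g_i(t,x)x_{i+1}+f_i(t,x)\big)\dd t+\phi_i^T(t,x)\,\dd\omega,\qquad 1\le i\le n,
\end{equation}
where $x=(x_1,\dots,x_n)$ is the measured state and $x_{n+1}=u\in\R$ is the input. We write $\bar x_i=(x_1,\dots,x_i)$, and $|\cdot|$ is the Euclidean norm. The functions $g_i,f_i,\phi_i$ are unknown.

\begin{assumption}\label{as1}
The functions $g_i,f_i,\phi_i$ are Borel measurable, and are locally Lipschitz in $x$ uniformly for $t$ in bounded intervals.
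\end{assumption}

\begin{assumption}\label{as2}
For every $R>0$ there is an unknown constant $L_R\ge1$ such that, for all $i$, all $t\ge0$ and all $x$ with $|\bar x_i|\le R$,
\[
L_R^{-1}\le g_i(t,x)\le L_R,\qquad |f_i(t,x)|+|\phi_i(t,x)|\le L_R|\bar x_i|.
\]
\end{assumption}

\begin{remark}\label{rem:class}
Nothing is assumed about the growth of $L_R$. If the $g_i$ have known signs $s_i$, replacing $x_i$ by $s_1\cdots s_{i-1}x_i$ for $i\le n+1$ makes them positive. In \cite{Chen}, $g_i(\bar x_i)$ is smooth and nonzero and $\phi_i(\bar x_i)$ is smooth. The rest of the drift is a smooth function of $\bar x_i$ vanishing at zero, plus a disturbance $\Delta_i(x,t)$ bounded by such a function. After the change of signs, these plants satisfy Assumption~\ref{as2} exactly when all $\phi_i(0)=0$. Theorem~\ref{th2}(I) shows that this condition is necessary. Assumption~\ref{as1} only adds the usual regularity of $\Delta_i$ that gives uniqueness.
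\end{remark}

The controller will have one state $k\ge0$ and will be defined on a set $D$ of pairs $(x,k)$. A solution is a continuous adapted $D$-valued process that satisfies the closed-loop equations in integral form. Initial values $(x_0,k_0)$ are deterministic. The closed-loop generator is denoted by $\cL$.

\begin{definition}[cf.\ \cite{Kh}]
An equilibrium $(0,k^*)$ is stable in probability if, for every $\varepsilon>0$,
\[
\lim_{(x_0,k_0)\to(0,k^*)}P\Big\{\sup_{t\ge0}\big(|x(t)|+|k(t)-k^*|\big)\ge\varepsilon\Big\}=0.
\]
The settling time of a solution is $T=\inf\{t\ge0:x(t)=0\}$.
\end{definition}

We use the following standard facts. In (a), $\zeta$ is an increasing limit of stopping times up to which the integral is defined.

\begin{lemma}[\cite{RY}, Chapters IV--VI]\label{lem:mart}
\leavevmode
\begin{enumerate}
\item[(a)] A stochastic integral $M(t)=\int_0^tS^T\dd\omega$ on $[0,\zeta)$ equals $\beta(\langle M\rangle_t)$ for a Brownian motion $\beta$ on a possibly enlarged space. Hence, almost surely, $M$ has a finite limit at $\zeta$ if $\langle M\rangle$ is bounded or if $M$ is bounded below.
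\item[(b)] Let $\sigma$ be a stopping time, let $b,\tau,\varepsilon>0$, and let $S$ be progressively measurable with $|S|\le b$. On $\{\sigma<\infty\}$,
\[
P\Big\{\sup_{0\le s\le\tau}\Big|\int_\sigma^{\sigma+s}S^T\dd\omega\Big|\ge\varepsilon\ \Big|\ \cF_\sigma\Big\}\le2\exp\Big(-\frac{\varepsilon^2}{2b^2\tau}\Big).
\]
\item[(c)] (Tanaka's formula.) For continuous semimartingales $X_1,X_2$ there is a continuous nondecreasing process $\ell$ with
\[
\dd\min\{X_1,X_2\}=\mathbf 1_{\{X_1\le X_2\}}\dd X_1+\mathbf 1_{\{X_1>X_2\}}\dd X_2-\dd\ell.
\]
\end{enumerate}
\end{lemma}

The next inequality lets one gain dominate $n$ unknown control coefficients.

\begin{lemma}\label{lem:alg}
Let $L,C_0\ge1$ and $\kappa\ge4L^2(L+nC_0)^2$. Let $s\in\R^n$ and $s_{n+1}=0$. Suppose that $L^{-1}\le g_i\le L$, that $s_iH_i\ge s_i^2$, and that
\begin{equation}\label{Bform}
|B_i|\le C_0\Big(\kappa^i|s_i|+\sum_{j<i}\kappa^{j+1}|s_j|\Big),\qquad 1\le i\le n.
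\end{equation}
Then
\[
\sum_{i=1}^ns_i\big[\kappa^{i+1}g_i(s_{i+1}-H_i)+B_i\big]\le-\frac{\kappa^2|s|^2}{2L}.
\]
\end{lemma}

\begin{proof}
Put $e_i=\kappa^{(i+1)/2}|s_i|$. The sum is at most
\[
-\frac{|e|^2}{L}+\frac{L}{\sqrt\kappa}\sum_{i<n}e_ie_{i+1}+C_0\sum_i\Big(\frac{e_i^2}{\kappa}+\sum_{j<i}\kappa^{(j-i)/2}e_ie_j\Big)
\le-\Big(\frac1L-\frac{L+nC_0}{\sqrt\kappa}\Big)|e|^2.
\]
The last bracket is at least $1/(2L)$, and $|e|\ge\kappa|s|$.
\end{proof}

\subsection{Barrier function and implicit Lyapunov function}

On $(-1,1)$ define
\begin{equation}\label{hdef}
h(s)=s+\sgn(s)\frac{\max\{2|s|-1,0\}^3}{(1-s^2)^2}.
\end{equation}
This function is odd, increasing and $C^2$. It satisfies $h(s)=s$ for $|s|\le1/2$, $sh(s)\ge s^2$ and $h(4/5)>2$. Moreover,
\begin{equation}\label{hblow}
(1-s^2)\,s\,h(s)\to\infty\quad\text{as }|s|\to1.
\end{equation}

Define integers $m_i$ and $p$ by
\[
m_{n+1}=1,\qquad m_i=m_{i+1}+i+1\quad(1\le i\le n),\qquad p=m_1+n^2.
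\]
Let $v(x,k)\in\R^n$ have components $v_i=\sum_{j\le i}k^{m_j}x_j$, and put $v_0=0$.

\begin{lemma}\label{lem:N}
For $x\ne0$ and $k>0$,
\begin{equation}\label{logder}
1\le k\,\partial_k\log|v(x,k)|\le p.
\end{equation}
Hence there is a unique $N(x)>0$ with $|v(x,1/N(x))|=1/4$. With $N(0)=0$, the function $N$ is continuous on $\R^n$ and smooth away from $0$. For $x\ne0$ and a constant $C$ depending only on $n$,
\begin{equation}\label{Nbounds}
|x_i|\le\tfrac12N^{m_i},\qquad|\partial_iN|\le CN^{1-m_i},\qquad|\partial_i\partial_jN|\le CN^{1-m_i-m_j}.
\end{equation}
With $\rho=kN(x)$,
\begin{equation}\label{rho}
\rho^p\le4|v(x,k)|\le\rho\quad\text{if }\rho\le1,\qquad
\rho\le4|v(x,k)|\le\rho^p\quad\text{if }\rho\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Summation by parts gives $k\partial_kv_i=m_iv_i+\sum_{j<i}(j+1)v_j$. Thus
\[
|v|^2\,k\partial_k\log|v|=\sum_im_iv_i^2+\sum_{j<i}(j+1)v_iv_j.
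\]
The right side is at most $p|v|^2$. The matrix $(\min\{i,j\}+1)$ is positive semidefinite, so the last sum is at least $-\frac12\sum_i(i+1)v_i^2$. Since $m_i\ge i+2$, this proves \eqref{logder}. Integrating \eqref{logder} gives the existence and uniqueness of $N$, and also \eqref{rho}.

Smoothness follows from the implicit function theorem. For each $k>0$, all $x$ near $0$ satisfy $|v(x,k)|\le1/4$, and therefore $N(x)\le1/k$. So $N$ is continuous at $0$.

At $k=1/N$ we have $x_i=N^{m_i}(v_i-v_{i-1})$, which gives the first bound in \eqref{Nbounds}. The other two follow by differentiating the identity $N(\lambda^{m_1}x_1,\dots,\lambda^{m_n}x_n)=\lambda N(x)$, $\lambda>0$, because the set $\{N=1\}$ is compact.
\end{proof}

\section{Adaptive control design and stability analysis}

In this section the controller is built by a recursion of $n$ steps, and the closed loop is then analyzed. The design uses the change of coordinates
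\begin{equation}\label{zdef}
z_0=0,\qquad z_i=y_i+h(z_{i-1}),\qquad y_i=k^{m_i}x_i.
\end{equation}
For $k>0$ this reads $z_i=k^{m_i}(x_i-\alpha_{i-1})$, with intermediate controls $\alpha_i=-k^{-m_{i+1}}h(z_i)$. Write $z=(z_1,\dots,z_n)$ and
\[
D=\{(x,k)\in\R^n\times[0,\infty):|z_1|<1,\dots,|z_n|<1\}.
\]
The set $D$ is relatively open. It contains $\R^n\times\{0\}$, so the choice $k_0=0$ is admissible for every initial state. It also contains every point $(0,k)$. Since $h$ is the identity on $[-1/2,1/2]$, induction on $i$ gives
\begin{equation}\label{zv}
|v(x,k)|\le\tfrac12\iff(x,k)\in D\text{ and }|z(x,k)|\le\tfrac12,\qquad\text{and then }z=v.
\end{equation}
We also use \eqref{zdef} for $i=n+1$, so that $z_{n+1}=ku+h(z_n)$.

Fix design parameters $\gamma>0$ and $\delta\ge0$. The adaptive law is
\begin{equation}\label{law}
\dot k=(1+k^2)\,a(x),\qquad a(x)=\frac{\gamma|x|}{\delta+|x|}\quad(x\ne0),\qquad a(0)=0.
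\end{equation}
It is continuous when $\delta>0$. In all cases $0\le\dot k\le2\gamma k^2$ for $k\ge1$.

Put $L=L_1$. From now on, $c$ and $C$ denote positive constants that depend only on $n$, $\gamma$ and $L$, and may change from line to line. A quantity is called \emph{large} if it exceeds a suitable constant of this kind.

\medskip
\noindent Step 1: For $k>0$ and every $i\le n$, the relation $m_i-m_{i+1}=i+1$ gives
\begin{equation}\label{dy}
\dd y_i=\Big[k^{i+1}g_i\big(z_{i+1}-h(z_i)\big)+k^{m_i}f_i+m_i\frac{\dot k}{k}y_i\Big]\dd t+k^{m_i}\phi_i^T\dd\omega.
\end{equation}
Since $z_1=y_1$, we have $\dd z_1=A_1\dd t+S_1^T\dd\omega$, where
\[
A_1=k^2g_1\big(z_2-h(z_1)\big)+B_1,\qquad B_1=k^{m_1}f_1+m_1\frac{\dot k}{k}y_1,\qquad S_1=k^{m_1}\phi_1.
\]
If $(x,k)\in D$ and $k\ge1$, then $|x_1|\le1$. Assumption~\ref{as2} then yields $|S_1|\le C|z_1|$ and $|B_1|\le Ck|z_1|$.

\medskip
\noindent Step $i$ $(2\le i\le n)$: By \eqref{dy} and It\^o's formula, $\dd z_i=A_i\dd t+S_i^T\dd\omega$, where
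\begin{equation}\label{rec}
\begin{aligned}
A_i&=k^{i+1}g_i\big(z_{i+1}-h(z_i)\big)+B_i,\\
B_i&=k^{m_i}f_i+m_i\frac{\dot k}{k}y_i+h'(z_{i-1})A_{i-1}+\tfrac12h''(z_{i-1})|S_{i-1}|^2,\\
S_i&=k^{m_i}\phi_i+h'(z_{i-1})S_{i-1}.
\end{aligned}
\end{equation}
We claim that if $(x,k)\in D$, $k$ is large and $|z_j|\le9/10$ for all $j<i$, then
\begin{equation}\label{est}
|\bar x_i|\le1,\qquad|S_i|\le C\sum_{j\le i}|z_j|,\qquad|B_i|\le C\Big(k^i|z_i|+\sum_{j<i}k^{j+1}|z_j|\Big).
\end{equation}
Note that $z_i$ itself may be arbitrarily close to $\pm1$.

Step~1 proves the claim for $i=1$. Suppose it holds for $i-1$. On $[-9/10,9/10]$ the functions $h'$ and $h''$ are bounded and $|h(s)|\le C|s|$. Hence $|y_j|\le|z_j|+C|z_{j-1}|$ for $j\le i$. This gives $|\bar x_i|\le C/k\le1$. As $m_j\ge m_i$ for $j\le i$,
\[
k^{m_i}\big(|f_i|+|\phi_i|\big)\le L\sum_{j\le i}|y_j|\le C\sum_{j\le i}|z_j|.
\]
The induction hypothesis and $|z_j|<1$ give
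\[
|S_{i-1}|^2\le C\sum_{j<i}|z_j|,\qquad|A_{i-1}|\le C\Big(k^i|z_i|+\sum_{j<i}k^{j+1}|z_j|\Big).
\]
Substituting these bounds and $\dot k/k\le2\gamma k$ into \eqref{rec} proves \eqref{est}.

\medskip
\noindent Final step: The control law is
\begin{equation}\label{control}
u=-\frac{h\big(z_n(x,K)\big)}{K},\qquad K=\max\Big\{k,\frac1{N(x)}\Big\}\quad(x\ne0),\qquad u=0\quad(x=0).
\end{equation}
Let $D^\circ=\{(x,k)\in D:x\ne0\}$. We split $D^\circ$ according to the value of $\rho=kN(x)$.

In the \emph{outer zone} $\rho>1$, we have $K=k$ and $z_{n+1}=0$. In the \emph{inner zone} $\rho\le1$, we have $K=1/N$, and \eqref{rho} and \eqref{zv} give
\begin{equation}\label{inner}
u=-N\,v_n(x,1/N),\qquad|u|\le N/4,\qquad|z_{n+1}|\le1/2.
\end{equation}
Thus $|z_i|<1$ on $D^\circ$ for all $i\le n+1$. The feedback is locally Lipschitz on $D^\circ$. By \eqref{inner}, it is continuous on all of $D$.

Let $(x_0,k_0)\in D^\circ$. Formulas \eqref{law} and \eqref{control} also make sense for $x\ne0$ and $k<0$, and adding these points to $D^\circ$ gives an open set. They are never visited, since $k$ is nondecreasing. The usual truncation argument therefore gives a unique maximal strong solution in $D^\circ$, on an interval $[0,\zeta)$. On $\{\zeta<\infty\}$ its path lies in no compact subset of $D^\circ$. We have $k(t)>0$ for $0<t<\zeta$, and we set $k_\zeta=\lim_{t\uparrow\zeta}k(t)\le\infty$.

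We first show that, while the gain is finite, the solution can leave $D^\circ$ only through the origin.

\begin{lemma}\label{lem:barrier}
Almost surely on $E=\{\zeta<\infty,\ k_\zeta<\infty\}$, we have $x(t)\to0$ as $t\uparrow\zeta$.
\end{lemma}

\begin{proof}
We prove by induction on $i$ that $\sup_{t<\zeta}|z_i|<1$ almost surely on $E$. Suppose this holds for all $j<i$. In this proof, bounds may depend on the path.

On $[\zeta/2,\zeta)$ the gain lies between two positive numbers and $y_1,\dots,y_i$ are bounded. So $\bar x_i$ is bounded there. By Assumption~\ref{as2}, so are $f_j,\phi_j,g_j$ and $1/g_j$ for $j\le i$. Step~1 and \eqref{rec} then show that $B_i$ and $S_i$ are bounded.

The function $X=-\log(1-z_i^2)\ge0$ is $C^2$ in $(x,k)$, so it defines an It\^o process on $[0,\zeta)$. On $[\zeta/2,\zeta)$ its drift satisfies
\[
\frac{2z_iA_i}{1-z_i^2}+\frac{(1+z_i^2)|S_i|^2}{(1-z_i^2)^2}\le\frac{b_1-b_2(1-z_i^2)z_ih(z_i)}{(1-z_i^2)^2}
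\]
with path-dependent $b_1,b_2>0$. Here we used $|z_{i+1}|<1$. By \eqref{hblow}, the right side is bounded above. Hence the integral of the drift is bounded above on $[0,\zeta)$. Since $X\ge0$, the martingale part of $X$ is bounded below, and so it converges by Lemma~\ref{lem:mart}(a). Thus $X$ is bounded, which completes the induction.

It follows that $x$ and $u$ are bounded on $[0,\zeta)$, and so are the coefficients of \eqref{plant}. By Lemma~\ref{lem:mart}(a), $x$ has a limit $x_\zeta$. The bounds on the $z_i$ give $(x_\zeta,k_\zeta)\in D$. If $x_\zeta\ne0$, the path would lie in a compact subset of $D^\circ$, which is impossible.
\end{proof}

Next we find a function that decreases in both zones.

\begin{lemma}\label{lem:drift}
\leavevmode
\begin{enumerate}
\item[(a)] In the inner zone, if $1/N$ is large, then $\cL N\le-c/N$ and $\big|\sum_i\partial_iN\,\phi_i\big|\le CN$.
\item[(b)] Let $\nu=1/((n+1)p)$ and $Y=\min\{\rho,(4|z|)^\nu\}$. While $t<\zeta$ and $k>0$, we have $0<Y\le2$ and
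\[
\dd Y=A_Y\dd t+S_Y^T\dd\omega-\dd\ell
\]
with $\ell$ nondecreasing. If $k$ is large and $\max_{i\le n}|z_i|\le9/10$, then $A_Y\le-ck^2$ and $|S_Y|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $K=1/N$, and $v$ stands for $v(x,K)$. By \eqref{Nbounds}, $|x|\le1$ and $|\phi_i|\le L|\bar x_i|\le CN^{m_i}$. So \eqref{Nbounds} bounds both the diffusion coefficient of $N$ and the second-order part of $\cL N$ by $CN$.

Differentiating $|v(x,1/N(x))|=1/4$ gives
\[
\nabla N=\frac{N}{\vartheta|v|^2}\sum_iv_i\nabla_xv_i,
\]
where $\vartheta\in[1,p]$ is the quantity in \eqref{logder} at $k=K$. Put $v_{n+1}=0$. Since $Ku=-v_n$, the derivative of $v_i$ along the drift of \eqref{plant}, with $K$ held fixed, is
\[
\sum_{j\le i}\big[K^{j+1}g_j(v_{j+1}-v_j)+K^{m_j}f_j\big]=K^{i+1}g_i(v_{i+1}-v_i)+\tilde B_i.
\]
We have $K^{m_j}|f_j|\le L\sum_{l\le j}|v_l-v_{l-1}|$. Therefore $\tilde B_i$ satisfies \eqref{Bform} with $s=v$ and $\kappa=K$. By Lemma~\ref{lem:alg}, the first-order part of $\cL N$ is at most $-NK^2/(2pL)$. Hence $\cL N\le-1/(2pLN)+CN$, which proves (a).

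(b) Now $v$ stands for $v(x,k)$. Put $Z=(4|z|)^\nu$. By \eqref{zv}, $z\ne0$. Since $4|z|<4\sqrt n\le2^{n+1}$, we get $0<Z\le2^{1/p}\le2$. We compare $Z$ with $\rho$, using \eqref{rho} and \eqref{zv}.
\begin{itemize}
\item If $\rho\le1$, then $z=v$ and $Z\ge\rho^{p\nu}\ge\rho$.
\item If $\rho>1$ and $|v|\le1/2$, then $z=v$ and $1<Z\le\rho^{p\nu}<\rho$.
\item If $\rho>1$ and $|v|>1/2$, then $|z|>1/2$ and $\rho^p>2$, so $1<Z\le2^{1/p}<\rho$.
\end{itemize}
By Lemma~\ref{lem:mart}(c), $Y$ has the stated form. Its coefficients $A_Y,S_Y$ are those of $\rho$ in the inner zone and those of $Z$ in the outer zone.

In the inner zone $1/N\ge k$ is large. By (a),
\[
\cL\rho=k\cL N+\dot kN\le-ck^2+2\gamma k,
\]
and the diffusion coefficient of $\rho$ has norm at most $CkN\le C$.

In the outer zone $z_{n+1}=0$. Let $Q=|z|^2$. By \eqref{est} and Lemma~\ref{lem:alg}, with $s=z$ and $H_i=h(z_i)$,
\[
\cL Q=\sum_i\big(2z_iA_i+|S_i|^2\big)\le-\frac{k^2Q}{L}+CQ,\qquad\Big|2\sum_iz_iS_i\Big|\le CQ.
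\]
Now $Z=(16Q)^{\nu/2}$ is concave in $Q$, and $1<Z\le2$. So $\cL Z\le\frac\nu2Z\,\cL Q/Q\le-ck^2$ for large $k$, and the diffusion coefficient of $Z$ has norm at most $C$.
\end{proof}

The following estimate is the main step.

\begin{lemma}\label{lem:capture}
There are constants $\kappa_*,\Theta,c,C>0$, depending only on $n,\gamma,L$, with the following property. For every $\kappa\ge\kappa_*$ and every stopping time $\sigma$,
\begin{equation}\label{capture}
P\{\zeta>\sigma+\Theta\kappa^{-2}\mid\cF_\sigma\}\le Ce^{-c\kappa^2}\quad\text{on }\{\sigma<\zeta,\ K(\sigma)\ge\kappa\}.
\end{equation}
Where in addition $k(\sigma)<\kappa/4$, the following hold together with conditional probability at least $1-Ce^{-c\kappa^2}$: $\zeta\le\sigma+\Theta\kappa^{-2}$, and throughout $[\sigma,\zeta)$ the solution is in the inner zone with $N\le2/\kappa$.
\end{lemma}

\begin{proof}
\emph{Case 1: $k(\sigma)<\kappa/4$.} Then $N(x(\sigma))\le1/\kappa$. Let $c_0,C_0$ be the constants of Lemma~\ref{lem:drift}(a), and put $\tau=4/(c_0\kappa^2)$. While $k\le\kappa/2$ we have $\dot k\le2\gamma\kappa^2$, so $k$ grows by at most $8\gamma/c_0$ in time $\tau$. For large $\kappa$, therefore, $k\le\kappa/2$ on $[\sigma,\sigma+\tau]\cap[\sigma,\zeta)$.

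Let $\sigma'$ be the smallest of $\zeta$, $\sigma+\tau$ and the first time after $\sigma$ at which $N=2/\kappa$. On $[\sigma,\sigma')$ the solution is in the inner zone. There $N$ has drift at most $-c_0\kappa/2$ and a diffusion coefficient of norm at most $2C_0/\kappa$. By Lemma~\ref{lem:mart}(b), its martingale part, started at $\sigma$ and stopped at $\sigma'$, stays below $1/\kappa$ except with conditional probability at most $2\exp(-c_0\kappa^2/(32C_0^2))$. Outside this exceptional event,
\[
N(x(t))<\frac2\kappa-\frac{c_0\kappa}{2}(t-\sigma)\qquad(\sigma\le t\le\sigma',\ t<\zeta).
\]
If $\sigma'<\zeta$, this inequality excludes both $N(x(\sigma'))=2/\kappa$ and $\sigma'=\sigma+\tau$. Hence $\zeta=\sigma'\le\sigma+\tau$, and all assertions hold in this case.

\emph{Case 2: $k(\sigma)\ge\kappa/4$.} Then $k\ge\kappa/4$ on $[\sigma,\zeta)$. For $1\le i\le n+1$, let $\chi_i(t)$ be the indicator of the event that $\sigma\le t<\zeta$ and $|z_j(t)|\le9/10$ for all $j<i$.

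Suppose that $i\le n$, $\chi_i=1$ and $|z_i|\ge4/5$. Since $|h(z_i)|>2$ and $|z_{i+1}|<1$, \eqref{est} gives $\sgn(z_i)A_i\le-k^{i+1}/L+Ck^i$. Combining this with Lemma~\ref{lem:drift}(b), we find $c_1>0$ such that, for large $\kappa$,
\begin{equation}\label{push}
\sgn(z_i)A_i\le-c_1\kappa^2\quad\text{if }\chi_i=1,\ |z_i|\ge\tfrac45;\qquad A_Y\le-c_1\kappa^2\quad\text{if }\chi_{n+1}=1.
\end{equation}

Put $\tau=3/(c_1\kappa^2)$ and $t_i=\sigma+i\tau$. Define
\[
M_i(t)=\int_\sigma^t\chi_iS_i^T\dd\omega\quad(i\le n),\qquad M_{n+1}(t)=\int_\sigma^t\chi_{n+1}S_Y^T\dd\omega.
\]
All the integrands are bounded by $C$, by \eqref{est} and Lemma~\ref{lem:drift}(b). Let $G$ be the event that $|M_i|<1/25$ on $[\sigma,t_{n+1}]$ for every $i\le n+1$. Lemma~\ref{lem:mart}(b) gives $P(G^c\mid\cF_\sigma)\le Ce^{-c\kappa^2}$.

Suppose that $G$ occurs and $\zeta>t_{n+1}$. We show by induction that $|z_i|\le9/10$ on $[t_i,t_{n+1}]$ for $i\le n$. If this holds for all $j<i$, then $\chi_i=1$ on $[t_{i-1},t_{n+1}]$. On that interval the martingale part of $z_i$ has the same increments as $M_i$, and these are less than $2/25$ in modulus. Fix $t\in[t_i,t_{n+1}]$. If $|z_i|>4/5$ on all of $[t_{i-1},t]$, then $z_i$ keeps its sign there, and \eqref{push} gives
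\[
|z_i(t)|\le1-c_1\kappa^2\tau+\tfrac2{25}<0,
\]
which is absurd. So there is a last time in $[t_{i-1},t]$ at which $|z_i|\le4/5$. Applying \eqref{push} from that time on gives $|z_i(t)|\le4/5+2/25<9/10$. This completes the induction.

Consequently $\chi_{n+1}=1$ on $[t_n,t_{n+1}]$, and
\[
Y(t_{n+1})\le2-c_1\kappa^2\tau+\tfrac2{25}<0.
\]
This contradicts $Y>0$. Hence $\zeta\le t_{n+1}$ almost surely on $G$. The lemma follows with $\Theta=\max\{4/c_0,\,3(n+1)/c_1\}$.
\end{proof}

The feedback is not Lipschitz at $x=0$, so uniqueness after the settling time needs a proof. We use the supermartingale argument customary in stochastic finite-time stability, as in \cite{ZX}.

\begin{lemma}\label{lem:absorb}
Every solution of the closed loop satisfies, almost surely on $\{T<\infty\}$, $x(t)=0$ and $k(t)=k(T)$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Let $V=N^q$ with $q=2m_1+1$. By \eqref{Nbounds}, the first and second derivatives of $V$ tend to zero at the origin. So $V\in C^2(\R^n)$, and $\cL V=0$ at $x=0$. By Lemma~\ref{lem:drift}(a), there is $\varepsilon_0>0$ such that
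\[
\cL V\le qN^q\big(C-cN^{-2}\big)\le0\qquad\text{if }0<N\le\varepsilon_0\text{ and }\rho\le1.
\]
Let $T'$ be the first time after $T$ at which $N\ge\varepsilon_0$ or $\rho\ge1$. The process $V(x(\min\{T+t,T'\}))$ is a nonnegative local supermartingale starting from zero, so it vanishes identically. As $x(T')\ne0$ when $T'$ is finite, we get $T'=\infty$. Finally, $k$ is constant because $a(0)=0$.
\end{proof}

The design and the estimates are now complete, and we can state the main result.

\begin{theorem}\label{th1}
Let the plant \eqref{plant} satisfy Assumptions~\ref{as1} and~\ref{as2}. Apply the controller \eqref{control} with the adaptive law \eqref{law}, which depend only on $n$, $\gamma>0$ and $\delta\ge0$. For every $(x_0,k_0)\in D$, and in particular for every $x_0\in\R^n$ with $k_0=0$, the closed loop has a pathwise unique strong solution on $[0,\infty)$. The following properties hold, with constants $c,C>0$ depending only on $n$, $\gamma$ and $L_1$.
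\begin{enumerate}
\item[(I)] Every equilibrium $(0,k^*)$, $k^*\ge0$, is stable in probability. More precisely, let $N_0=N(x_0)$ satisfy $0<N_0\le c$ and $4k_0N_0<1$. Then, with probability at least $1-Ce^{-c/N_0^2}$,
\[
\sup_{t\ge0}N(x(t))\le2N_0,\qquad\sup_{t\ge0}|u(t)|\le N_0/2,\qquad T\le CN_0^2.
\]
\item[(II)] Almost surely, $T<\infty$, the paths of $x$, $u$ and $k$ are continuous and bounded, and
\[
x(t)=0,\qquad u(t)=0,\qquad k(t)=k_\infty:=k(T)<\infty\qquad\text{for all }t\ge T.
\]
\item[(III)] For every $\kappa\ge k_0$ and every $\lambda>0$,
\[
P\{k_\infty>2\kappa\}\le Ce^{-c\kappa^2},\qquad E\,e^{\lambda T}\le C_\lambda,
\]
where $C_\lambda<\infty$ depends only on $\lambda,n,\gamma,\delta$ and $L_1$.
\item[(IV)] Almost surely, $\int_0^\infty a(x(t))\,\dd t<\pi/2$. In particular, if $\delta=0$, then $P\{T<\pi/(2\gamma)\}=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $x_0=0$, the constant process is a solution, and it is the only one by Lemma~\ref{lem:absorb}. Let $x_0\ne0$. Enlarge $\kappa_*$ so that $\kappa_*>\max\{1,\sqrt\Theta,5\gamma\Theta\}$.

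\emph{The gain is finite.} Let $\kappa\ge\max\{k_0,\kappa_*\}$, and let $\sigma$ be the first time before $\zeta$ at which $k=\kappa$. While $k\le2\kappa$ we have $\dot k\le5\gamma\kappa^2$. So $k$ needs time at least $1/(5\gamma\kappa)>\Theta\kappa^{-2}$ to rise from $\kappa$ to $2\kappa$. By \eqref{capture},
\begin{equation}\label{ktail}
P\{k_\zeta>2\kappa\}\le Ce^{-c\kappa^2}.
\end{equation}
After enlarging $C$, this holds for all $\kappa\ge k_0$. In particular, $k_\zeta<\infty$ almost surely.

\emph{The time $\zeta$ is finite.} By \eqref{law},
\begin{equation}\label{arctan}
\int_0^ta(x(s))\,\dd s=\arctan k(t)-\arctan k_0<\frac\pi2\qquad(t<\zeta).
\end{equation}
Fix $\kappa\ge\kappa_*$. If $K<\kappa$, then $N>1/\kappa$. By continuity of $N$, this implies $|x|\ge\varepsilon_\kappa$ for some $\varepsilon_\kappa>0$ depending only on $n$ and $\kappa$. So \eqref{arctan} shows that the total time in $[0,\zeta)$ with $K<\kappa$ is at most
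\[
\tau_\kappa=\frac{\pi(\delta+\varepsilon_\kappa)}{2\gamma\varepsilon_\kappa}.
\]
With $\inf\emptyset=\infty$, define
\[
\sigma_1=\inf\{t\in[0,\zeta):K(t)\ge\kappa\},\qquad\sigma_{j+1}=\inf\{t\in[\sigma_j+1,\zeta):K(t)\ge\kappa\}.
\]
If $\sigma_{j+1}<\infty$, then $\zeta>\sigma_j+1$. By \eqref{capture}, $P\{\sigma_{j+1}<\infty\}\le Ce^{-c\kappa^2}P\{\sigma_j<\infty\}$. If $\sigma_{j+1}=\infty$, the times with $K\ge\kappa$ are covered by $j$ unit intervals, so $\zeta\le\tau_\kappa+j$. Thus
\begin{equation}\label{Ttail}
P\{\zeta>\tau_\kappa+j\}\le\big(Ce^{-c\kappa^2}\big)^j,\qquad j=1,2,\dots
\end{equation}
Given $\lambda>0$, choose $\kappa$ with $Ce^{-c\kappa^2}\le e^{-\lambda}/2$. Summing \eqref{Ttail} gives $Ee^{\lambda\zeta}\le C_\lambda$.

\emph{Existence, uniqueness and (II)--(IV).} Both $\zeta$ and $k_\zeta$ are almost surely finite. By Lemma~\ref{lem:barrier}, $x(t)\to0$ as $t\uparrow\zeta$. All closed-loop coefficients vanish at $x=0$. So setting $(x,k)=(0,k_\zeta)$ on $[\zeta,\infty)$ gives a global strong solution, with $T=\zeta$. Any other solution agrees with it before $\zeta$ by local uniqueness, at $\zeta$ by continuity, and afterwards by Lemma~\ref{lem:absorb}.

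The feedback is continuous on $D$, so (II) follows. Part (III) was proved above. Part (IV) follows from \eqref{arctan} and $k_\infty<\infty$, because the integral equals $\gamma T$ when $\delta=0$.

\emph{Stability.} Apply the last assertion of Lemma~\ref{lem:capture} with $\sigma=0$ and $\kappa=1/N_0$. Together with \eqref{inner}, it gives the three bounds in (I). On the same event, \eqref{Nbounds} and \eqref{arctan} give
\[
|x_i(t)|\le\tfrac12(2N_0)^{m_i},\qquad0\le\arctan k(t)-\arctan k_0\le\gamma CN_0^2\qquad(t\ge0).
\]
As $(x_0,k_0)\to(0,k^*)$, we have $N_0\to0$ and $k_0N_0\to0$. Hence $(0,k^*)$ is stable in probability.
\end{proof}

\begin{remark}
The constants $L_R$ with $R>1$ enter only through the qualitative Lemma~\ref{lem:barrier}. This is why the bounds in (III) do not depend on the growth of the plant. For $\delta=0$ and $k_0=0$, the gain is $k(t)=\tan(\gamma\min\{t,T\})$. It would diverge at the deadline $\pi/(2\gamma)$, but almost surely the state reaches zero first.
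\end{remark}

\section{Example studies}

\subsection{A second-order system}

For $n=2$ the exponents are $(m_1,m_2,m_3)=(6,4,1)$. For $x\ne0$, let $\kappa(x)=1/N(x)$ be the unique positive root of
\[
(\kappa^6x_1)^2+(\kappa^6x_1+\kappa^4x_2)^2=\tfrac1{16}.
\]
The whole controller is
\[
u=-\frac1K\,h\big(K^4x_2+h(K^6x_1)\big),\qquad K=\max\{k,\kappa(x)\},\qquad\dot k=(1+k^2)a(x),\qquad k(0)=0.
\]
The example of \cite{Chen}, treated there with networks of 27 and 64 nodes, is
\begin{align*}
\dd x_1&=\big(x_2+x_1\sin x_1+0.5x_1\sin(x_2t)\big)\dd t+x_1\cos x_1\,\dd\omega,\\
\dd x_2&=\big((1+0.5\sin x_1)u+0.02x_2+x_2\cos x_2\big)\dd t+\sin x_2\,\dd\omega.
\end{align*}
It satisfies both assumptions with $L_R=2.5$, so Theorem~\ref{th1} applies. The same controller still works if arbitrary multiples of $x_1\exp(\exp(x_1^2))$ are added to the drift and diffusion terms.

\subsection{Counterexamples}

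To see which features of the result are forced, consider controllers
\begin{equation}\label{gen}
u=U(x,\eta),\qquad\dot\eta=H(x,\eta),\qquad\eta(0)=\eta_0\in\R^m,
\end{equation}
and the noise-free plants
\begin{equation}\label{chain}
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=u+f(x),\qquad f\text{ smooth},\quad f(0)=0.
\end{equation}
These plants satisfy Assumptions~\ref{as1} and~\ref{as2}, and they belong to the class of \cite{Chen}.

\begin{theorem}\label{th2}
\leavevmode
\begin{enumerate}
\item[(I)] In \eqref{plant}, suppose that for some $i$ the function $\phi_i$ is continuous and independent of $t$, with $\phi_i(0)\ne0$. Suppose also that $f_i$ and $g_i$ are bounded for bounded $x$, uniformly in $t$. Then, for any progressively measurable input, the event that the solution is global, $u$ is bounded and $x(t)\to0$ has probability zero.
\item[(II)] Let $U$ and $H$ be defined and locally bounded on all of $\R^n\times\R^m$. For every $\eta_0$ there is a plant \eqref{chain} for which no solution with $x(0)=(0,\dots,0,1)$ exists beyond time $1/2$.
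\item[(III)] Let $m=0$, and let $U$ be defined near $0$. Then some linear plant \eqref{chain} has a nonzero closed-loop equilibrium.
\item[(IV)] Let $U$ and $H$ be locally Lipschitz on an open domain containing $(0,\eta_0)$. Then, for some plant \eqref{chain} with $f=\theta x_n$, at least one of these two properties fails: the solution from $(0,\eta_0)$ stays in a compact subset of the domain; $\sup_t|x(t)|\to0$ as $x(0)\to0$ with $\eta(0)=\eta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Write $M=\int\phi_i^T\dd\omega=\beta(\langle M\rangle)$ as in Lemma~\ref{lem:mart}(a). On the event in question, $x_i$ and its drift are bounded. So $|M(t)-M(s)|\le b(1+|t-s|)$ for some finite random $b$. Also $\dd\langle M\rangle/\dd t\to|\phi_i(0)|^2>0$, so the time that $\langle M\rangle$ takes to rise from $j$ to $j+1$ is bounded in $j$. Hence $\sup_j|\beta(j+1)-\beta(j)|<\infty$. This has probability zero, since the increments are independent standard normal variables.

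(II) Choose a smooth function $G$ such that
\[
G(x_n)\ge1+|x_n|+|U(x,\eta)|+|H(x,\eta)|\quad\text{whenever }|\bar x_{n-1}|\le1,\ |\eta-\eta_0|\le1.
\]
For $n=1$, omit $\bar x_{n-1}$. Take $f=8x_n^2G(x_n)$, and put $W=t+|\bar x_{n-1}|+|\eta-\eta_0|$. While $x_n\ge1/2$ and $W\le1$,
\[
\dot x_n\ge4x_n^2G(x_n),\qquad\dot W\le2G(x_n)\le\frac{\dot x_n}{2x_n^2}.
\]
These inequalities give $x_n\ge1$ and $W\le1/2$. So the two conditions persist as long as the solution exists, and $t\le W\le1/2$.

(III) Take $x^*=(s,0,\dots,0)$ in the domain of $U$, with $s\ne0$. It is an equilibrium for $f(x)=-U(x^*)x_1/s$.

(IV) Suppose both properties hold for every $\theta$. By continuous dependence, the solution from $(0,\eta_0)$ has the form $(0,\eta^\circ(t))$. Then $\dot\eta^\circ=H(0,\eta^\circ)$ and $U(0,\eta^\circ)=0$, so $\eta^\circ$ does not depend on $\theta$.

Put $e=(\bar x_{n-1},\eta-\eta^\circ)$. By compactness, there are $\varepsilon,b>0$, independent of $\theta$, such that the points with $|e|+|x_n|\le2\varepsilon$ lie in a compact subset of the domain and satisfy
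\[
|\dot e|+|U|\le b\big(|e|+|x_n|\big).
\]
Take $\theta=2b+1$, and start with $e=0$ and $0<x_n<\varepsilon$. While $|e|\le x_n\le\varepsilon$, we have $\dot x_n-|\dot e|\ge x_n$. So $x_n-|e|$ increases, and $x_n$ grows exponentially until it reaches $\varepsilon$. This happens however small $x_n(0)$ is, which contradicts the second property.
\end{proof}

\begin{remark}\label{rem:false}
On the plants \eqref{chain}, the controller of \cite{Chen} with any fixed network and design parameters has the form \eqref{gen}. It does not involve $f$, and it is continuous on the whole space. By Theorem~\ref{th2}(II), it cannot give global solutions for all of these plants. The controller \eqref{control} avoids this obstruction through its barriers. Parts (III) and (IV) show that its single state cannot be removed and that it cannot be replaced by a locally Lipschitz controller.
\end{remark}

\section{Conclusion}

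One controller with one adaptive gain stabilizes every stochastic strict-feedback system of a given order that satisfies Assumptions~\ref{as1} and~\ref{as2}. It needs no knowledge of the drift, the diffusion or the size of the control coefficients. The closed loop is stable in probability, and almost surely the state reaches zero in finite time while the gain stays finite. The tail bounds on the settling time and on the gain are uniform in the initial state.

The design requires known control directions and exact, continuous measurement of the state. The input is bounded on almost every path, but no deterministic bound on it is claimed. We leave open whether the same conclusions can be reached with unknown control directions.

\end{document}
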